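# CAN A SCHEDULER MAKE AGENTS SETTLE? STALE REVISION UNDER RANDOM ACTIVATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Workers who revise shared state from stale reads need an acceptance margin $\delta$ to stop rewriting. Take a finite exact-potential game with $n$ workers updating one at a time, report error at most $\beta$, read age at most $q$, and influence at most $L$ per opponent. Termination under every schedule is known to hold exactly when $\delta\ge\beta+L\min\{2q,n-1\}$. How much of this margin can a scheduler save? Suppose that workers are activated uniformly at random, never read an older version after a newer one, and may write any qualifying candidate or pass. We show that the critical margin is exactly
$$\beta+L(n-1)\bigl(1-(1-1/n)^q\bigr).$$
As the potential spread $H$ grows with the other parameters fixed, the worst-case expected number of moves is $\Theta(H)$ above this value, $\Theta(H^2)$ at it, and $e^{\Theta(H)}$ strictly between $\beta$ and it. For $q\ll n$, randomization therefore halves the delay term. Two constructions show that this factor cannot be improved. When $\delta<\beta+Lq$, a single game with a fixed selection rule moves forever under every schedule in which any $2q+1$ consecutive rounds activate distinct workers. When $\delta\le\beta+(1-\varepsilon)Lq$ and $n/q$ is large, uniform activation can take $e^{\Omega(n)}$ moves even if workers always choose a candidate with the best report, with a prescribed tie-breaking rule if $\beta=0$.

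## 1 INTRODUCTION

A worker on a shared board evaluates a revision against a copy that others may already have changed. The revision can look like an improvement while achieving nothing. One remedy is to accept only reported gains above a margin $\delta$. This has a price, because a resting profile is then certified only as a $(\delta+\beta)$-Nash equilibrium. An orchestrator has a second control, the order in which workers act. Can it use that order to lower the margin, and by how much?

Anonymous (2026, Theorem H.7) determines the margin when the order is adversarial. For scalar scores of pointwise error $\eta=\beta/2$ and $1\le q\le n-1$, every run in every admissible game terminates if and only if
$$\delta\ge \beta+L\min\{2q,n-1\}. \tag{1}$$
The lower bound is one round-robin trajectory, and that paper makes no claim that other schedules cycle. In its construction, each worker's cost is tailored to the workers who act just before and after it. A random order removes that possibility.

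Under uniform activation the right question is quantitative. With monotone reads, every margin above $\beta$ gives almost-sure termination, since a lucky stretch of the schedule eventually removes all staleness. We locate the margin at which the expected number of moves changes from linear to exponential in the potential spread. Its delay term is $L$ times the expected number of distinct opponents activated in $q$ rounds.

The upper bound comes from following the cost that a move imposes on others. A move that lowers an opponent's current cost can inflate that opponent's stale comparison by $2L$. A move that raises it by $L$ cannot inflate the comparison at all. These external effects cancel along a run, up to a bounded term, and a random schedule samples them without bias. The resulting Lyapunov function is a convex combination of the potential and the social cost.

We prove three results.

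- **An exact threshold under uniform activation.** For monotone reads and unrestricted choice among qualifying candidates, including passing, Theorem 3.1 gives the critical margin for every $n\ge2$ and $q\ge1$. It also gives the growth rate on each side and at equality.
- **A limit for all spaced schedules.** Suppose that no worker acts twice in $2q+1$ consecutive rounds. Theorem 5.1 gives one game and selection rule that never settle below $\beta+Lq$, whichever such schedule is used. A random spaced schedule approaches this value as $n\to\infty$.
- **The same limit for best responses.** Theorem 6.1 gives a transition from polynomially to exponentially many moves in $n$ at $\beta+(1\pm\varepsilon)Lq$, for uniform activation and large $n/q$. Its lower bound uses exhaustive scans, stationary scalar scores and greatest-report selection. Ties may be broken arbitrarily when $\beta>0$.

**Related work.** The model, the bound (1), and the use of a costly initial action to start a cycle come from Anonymous (2026). The exponential absorption time in that paper is caused by resampled evaluation noise with $\delta<\beta$. Ours occurs even with exact reports. Exact potentials are due to Monderer & Shapley (1996), and the influence bound is the Lipschitz condition of Azrieli & Shmaya (2013). Nisan et al. (2008) and Jaggard et al. (2017) study nonconvergence under adversarial asynchrony. Fischer & Vöcking (2005) use damping to control stale information in nonatomic routing.

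The closest result on random activation is by Penna & Viennot (2016). In pairwise potential games on networks, they prove fast convergence when players revise simultaneously with small independent probabilities. They also give an exponentially long oscillation for larger probabilities. Their model has no margin or read delay, and the two ranges of probabilities do not meet. For random coordinate descent on convex functions, Cheung et al. (2018) determine the order of the delay compatible with linear speedup. Adding the effects of recent updates to a Lyapunov function is standard in that literature (Peng et al., 2016), and we use the device too. The social-cost term is what yields the exact constant here. Our last two constructions borrow ways of detecting concurrent writes from distributed computing: pairwise handshakes (Afek et al., 1993) and vector clocks (Mattern, 1989).

## 2 MODEL

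Fix $n\ge2$, $q\ge1$, $L>0$, $\beta\ge0$ and $\delta>0$. Workers have finite action sets and costs $c_i$. The gain from a deviation is $\Delta_i(s,a)=c_i(s)-c_i(a,s_{-i})$. We assume an exact potential $\Phi$, so that $\Delta_i(s,a)=\Phi(s)-\Phi(a,s_{-i})$, and write $\Delta_\Phi=\max\Phi-\min\Phi$ for its spread. We also assume *influence at most $L$*: $|c_i(s)-c_i(s')|\le L$ whenever $s$ and $s'$ differ only in one coordinate other than $i$. Adding a constant to the costs changes nothing, so we do not track their sign.

**Definition 2.1 (Stale revision).** Let $s^t$ be the profile at the start of round $t\ge0$, with $s^t=s^0$ for $t<0$. Round $t$ activates one worker $i_t$. Its read $r^t$ contains its own current action and, for each opponent $j$, the action $s_j^{\tau_j^t}$ for some $\tau_j^t\in\{t-q,\dots,t\}$. The worker evaluates some alternatives, possibly none. The report for $a$ is within $\beta$ of the *read gain* $\Delta_{i_t}(r^t,a)$. The worker may write one alternative whose report exceeds $\delta$, in which case the round is a *move*. The total number of moves is $K$.

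A *policy* chooses the initial profile, reads, reports and writes. It may use the whole past and the current activation, but not future activations. The schedule is *uniform* if each $i_t$ is uniform given the past.

**Definition 2.2 (Read protocols).** Reads are *monotone* if, along each worker's activations, every $\tau_j^t$ is nondecreasing. They have *lag $q$* if $\tau_j^t=t-q$ throughout.

Lag-$q$ reads are monotone and show one coherent snapshot of the opponents. Monotonicity is a standard consistency guarantee (Terry et al., 1994). A worker can enforce it by keeping the newest version it has seen of each slot.

A *stationary scalar score* of error $\eta$ is a fixed function $\hat c_i$ with $|\hat c_i-c_i|\le\eta$. Its differences are admissible reports for $\beta=2\eta$. Under *exhaustive scans*, an activated worker evaluates every alternative and must move if one qualifies.

Throughout we write
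$$\gamma=\delta-\beta,\qquad \Lambda=L(n-1),\qquad \rho=1-\tfrac1n,\qquad p=1-\rho^q,\qquad \theta=p\Lambda .$$

## 3 THE THRESHOLD UNDER UNIFORM ACTIVATION

Let $\mathcal K(H)$ be the supremum of $\mathbb E K$ under the uniform schedule, over all games with $\Delta_\Phi\le H$ and all policies with monotone reads.

**Theorem 3.1 (Exact threshold).** *Fix $n,q,L,\beta,\delta$. As $H\to\infty$,*
$$\mathcal K(H)=\begin{cases}\Theta(H), & \delta>\beta+\theta,\\ \Theta(H^2), & \delta=\beta+\theta,\\ e^{\Theta(H)}, & \beta<\delta<\beta+\theta .\end{cases}$$
*In the first case, $\mathbb EK\le(\Delta_\Phi+n\theta)/(\delta-\beta-\theta)$. All three lower bounds hold with lag-$q$ reads.*

For example, take $n=5$, $\beta=0.1$ and $L=0.1$. At ages $q=1,2,3,4$, formula (1) gives $0.3,\ 0.5,\ 0.5,\ 0.5$. The critical margins of Theorem 3.1 are approximately $0.18,\ 0.244,\ 0.295,\ 0.336$.

This section proves the upper bounds, and Section 4 proves the lower bounds.

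**Charges.** If round $u$ is a move and $j\ne i_u$, define
$$w_j^u=L-\bigl(c_j(s^{u+1})-c_j(s^u)\bigr)\in[0,2L].$$
Set $w_j^u=0$ in all other cases, including $u<0$, and put $W_u=\sum_jw_j^u$.

Let $\Gamma=\sum_ic_i-\Phi$. A unilateral deviation changes $\Gamma$ by its total effect on the opponents' costs, which is at most $\Lambda$ in absolute value. Hence $\Gamma$ has spread at most $n\Lambda$. Let $I_u$ indicate a move in round $u$, and put $K_T=\sum_{u<T}I_u$. Then
$$W_u=\Lambda I_u-\Gamma(s^{u+1})+\Gamma(s^u),\qquad \Bigl|\sum_{u<T}W_u-\Lambda K_T\Bigr|\le n\Lambda. \tag{2}$$

Let $t_j^-$ be the last round before $t$ that activated $j$, or $-\infty$ if there is none. Put $\sigma_j^t=\max\{t_j^-,t-q\}$ and define the outstanding charge
$$D_j^t=\sum_{u=\sigma_j^t}^{t-1}w_j^u\in[0,2Lq].$$
Finally, let $g_t$ be the read gain of the move in round $t$, or zero if there is no move. Acceptance implies $g_t\ge\gamma I_t$.

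**Lemma 3.2 (Accounting for a stale read).** *There are numbers $R_t\in[0,2Lqn]$, determined by the history before round $t$ and with $R_0=0$, such that monotone reads satisfy*
$$g_t\le\Phi(s^t)-\Phi(s^{t+1})+R_t-R_{t+1}+D_{i_t}^t. \tag{3}$$
*For arbitrary reads, (3) holds with $2LF_t$ added on the right. Here $F_t$ counts the moves by opponents of $i_t$ in rounds $u$ with $t-q\le u<t_{i_t}^-$.*

*Proof.* Each worker carries a balance that starts at zero and changes only when that worker is activated. Let $R_t$ be the sum of the balances.

Fix $t$ and write $j=i_t$, $\sigma=\sigma_j^t$, $y^u=s^u_{-j}$ and $x=r^t_{-j}$. Let $a$ and $a'$ be the actions of $j$ before and after the round. They may be equal. A move by an opponent $k$ in round $u<t$ is *seen* if $u<\tau_k^t$, and *missed* otherwise. Let $\nu\le q$ be the number of missed moves. Replace the old balance $b$ of worker $j$ by
$$b'=L\nu+c_j(a',x)-c_j(a',y^t).$$
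The profiles $x$ and $y^t$ differ in at most $\nu$ coordinates, so $0\le b'\le2Lq$. Exact potentiality gives
$$g_t-\bigl(\Phi(s^t)-\Phi(s^{t+1})\bigr)+b'=L\nu+c_j(a,x)-c_j(a,y^t).$$
Let $P$ count the opponent moves in rounds $\sigma,\dots,t-1$. Worker $j$ held $a$ during all of them, so
$$D_j^t=LP+c_j(a,y^\sigma)-c_j(a,y^t).$$
Thus (3) is equivalent to
$$c_j(a,x)-c_j(a,y^\sigma)\le L(P-\nu)+b. \tag{4}$$

If $\sigma=t-q$, exactly $P-\nu$ of those $P$ moves are seen. Then $x$ and $y^\sigma$ differ in at most $P-\nu$ coordinates, and (4) follows from $b\ge0$.

Otherwise $\sigma$ is the previous activation of $j$. Let $x^-$ and $\nu^-$ be its read and its number of missed moves. Then $b=L\nu^-+c_j(a,x^-)-c_j(a,y^\sigma)$, and (4) becomes
$$c_j(a,x)-c_j(a,x^-)\le L(P+\nu^--\nu).$$
The number of seen moves has changed by $P+\nu^--\nu$ between the two reads. Under monotonicity no seen move becomes missed. So $x$ and $x^-$ differ in at most that many coordinates, which proves (4).

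Without monotonicity, at most $F_t$ moves change from seen to missed. The two sets of seen moves then have symmetric difference at most $P+\nu^--\nu+2F_t$, which proves the last claim. □

**Proposition 3.3 (Linear bounds).**

*(a) Suppose reads are monotone. Suppose also that, given the history through any round $u$, each worker is activated in rounds $u+1,\dots,u+q$ with probability at most $\pi$. If $\gamma>\pi\Lambda$, then*
$$\mathbb EK\le\frac{\Delta_\Phi+n\pi\Lambda}{\gamma-\pi\Lambda}.$$

*(b) Suppose the schedule is uniform and reads are arbitrary. If $\gamma>\theta':=Lq\bigl(1+\frac{q-1}{2n}\bigr)$, then $\mathbb EK\le(\Delta_\Phi+n\theta)/(\gamma-\theta')$.*

*Proof.* Sum (3) over $t<T$. A charge $w_j^u$ appears in $\sum_tD_{i_t}^t$ at most once, and only if $j$ is activated in rounds $u+1,\dots,u+q$. The charge is nonnegative and is fixed by the end of round $u$. Hence, by (2),
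$$\gamma\,\mathbb EK_T\le\Delta_\Phi+\pi\,\mathbb E\sum_{u<T}W_u\le\Delta_\Phi+\pi\Lambda\,\mathbb EK_T+n\pi\Lambda .$$
Letting $T\to\infty$ proves (a).

For (b), take $\pi=p$ and include the terms $2LF_t$. A move in round $u$ contributes to $F_t$ only if $t$ is a second or later activation of an opponent within $u+1,\dots,u+q$. Each opponent has $q/n-p$ such activations in expectation. The coefficient of $\mathbb EK_T$ on the right therefore becomes $\Lambda(2q/n-p)$. This is at most $\theta'$, because $p\ge q/n-\binom q2/n^2$. □

Part (a) with $\pi=p$ is the first upper bound of Theorem 3.1. At equality the drift vanishes, but the randomness of the schedule still supplies variance.

**Proposition 3.4 (At and below the threshold).** *If $\gamma=\theta$, then $\mathcal K(H)=O(H^2)$. If $\gamma>0$, then $\mathcal K(H)\le e^{O(H)}$.*

*Proof.* First let $\gamma=\theta$. Define
$$A_j^t=\sum_{u=\sigma_j^t}^{t-1}\rho^{\,u+q-t}w_j^u,\qquad \bar A^t=\frac1n\sum_jA_j^t,\qquad Q_t=\sum_j\bigl(D_j^t-\rho A_j^t\bigr).$$
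Since $0\le A_j^t\le D_j^t$, we have $0\le Q_t\le2Lqn$. An outstanding charge $w_j^u$ has weight $1-\rho^{u+q+1-t}$ in $Q_t$, which is the probability that it will still be collected.

In $Q_{t+1}$, the charges of $i_t$ are gone, those from round $t-q$ have weight zero, and those from round $t$ have weight $p$. Thus $Q_{t+1}=\sum_{j\ne i_t}(D_j^t-A_j^t)+pW_t$, and
$$Q_{t+1}-Q_t+D_{i_t}^t=\xi_t+pW_t,\qquad\text{where }\xi_t=A_{i_t}^t-\bar A^t .$$
Given the past, $\xi_t$ has mean zero. Put
$$U_t=(1-p)\Phi(s^t)+p\sum_ic_i(s^t)+R_t+Q_t .$$
The first two terms equal $\Phi(s^t)+p\Gamma(s^t)$. So (2) and (3) give
$$U_{t+1}-U_t\le\xi_t+\theta I_t-g_t\le\xi_t .$$

The process $U_t$ stays in a fixed interval of length $J=H+n\theta+4Lqn$. Let $Y_t\in[0,J]$ be its distance from the upper endpoint. Then $Y_{t+1}\ge\max\{Y_t-\xi_t,0\}$. Considering the two signs of $\xi_t$ gives
$$Y_{t+1}^2\ge Y_t^2-2Y_t\xi_t+\min\{\xi_t,0\}^2 .$$
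For $t\ge1$, the event $i_t=i_{t-1}$ has conditional probability $1/n$. On it, $A_{i_t}^t=0$, so $-\xi_t=\bar A^t\ge\rho^{q-1}W_{t-1}/n$. Taking expectations and summing yields
$$\mathbb E\sum_{u\ge0}W_u^2\le n^3\rho^{2-2q}J^2 .$$
Now $W_u^2\ge2\Lambda W_u-\Lambda^2I_u$ in every round, since $W_u=0$ when $I_u=0$. By (2), $\sum_{u<T}W_u^2\ge\Lambda^2(K_T-2n)$. Therefore
$$\mathbb EK\le2n+n^3\rho^{2-2q}J^2/\Lambda^2 .$$

Next let $\gamma>0$, and let $k$ be the least integer with $k\gamma>H+4Lqn$. Start from any history. Consider the event that each of the next $k$ moves, as far as they occur, is followed by $q$ further activations of its mover. This event prescribes the activation in at most $qk$ rounds, and each prescription is determined by the past. Its probability is therefore at least $n^{-qk}$.

On this event, no charge created by those moves is collected, and older outstanding charges total at most $2Lqn$. If all $k$ moves occurred, summing (3) through the last of them would give $k\gamma\le H+4Lqn$. So fewer than $k$ occur. It follows that $\Pr(K\ge\ell k)\le(1-n^{-qk})^\ell$ for every $\ell\ge0$, and $\mathbb EK\le kn^{qk}$. □

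## 4 A MATCHING WORKBOARD GAME

We start from the two-tag game of Anonymous (2026, Proposition H.3), in which all workers switch tags simultaneously. Under random activation they cross one at a time. Early workers see a large gain and late workers see a loss, so the oscillation stops. We restore it by giving each worker a private reserve, which it fills when early and spends when late.

**Proposition 4.1 (Lower bounds).** *With lag-$q$ reads, the three lower bounds of Theorem 3.1 hold. The exponential bound needs only $O(H)$ actions per worker.*

*Proof.* For the linear bound, let one worker descend a private staircase in steps of $2\delta$ with exact reports, and give the others one action each.

Now let $\gamma\le\theta$. Fix $h>0$ and a positive multiple $B$ of $h$, both chosen below. Worker $i$ has a counter $z_i\in\mathbb Z_4$ and a reserve $b_i\in\{0,h,\dots,B\}$. Define
$$c_i=b_i+L\,\bigl|\{j\ne i:z_j\equiv z_i \bmod 2\}\bigr| .$$
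An exact potential is $\sum_ib_i$ plus $L$ times the number of pairs of equal parity. Its spread is at most $nB+L\binom n2$, and the influence is $L$. This is a congestion game with one shared tag for each parity and one private tag for each action.

Start with $z_i=0$ and $b_i=B$. Every report is the read gain plus $\beta$. Worker $i$ is *ready* in round $t$ if $z_i^{t-q}=z_i^t$ and no opponent has counter $z_i^t-1$ in $s^{t-q}$. A worker that is not ready passes.

A ready worker computes the read gain $G$ that switching parity would give in the shared-tag term. It proposes $(z_i+1,b')$, where $b'$ is the largest reserve level strictly below $b_i+G-\gamma$. If there is no such level, the worker *fails* and passes. Otherwise the read gain $G+b_i-b'$ exceeds $\gamma$, the move is accepted, and
$$b'\ge\min\{B,\;b_i+G-\gamma-h\}. \tag{5}$$

Divide the schedule into phases, the first starting at round $0$. Within a phase, let $T_i$ be the first activation of $i$. The next phase starts at round $\max_iT_i+q+1$. These phases depend only on the schedule, and they are independent and identically distributed.

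Until a failure occurs, each worker $i$ moves exactly once per phase, in round $T_i$. Indeed, suppose that all counters equal $z$ at the start of a phase and in the preceding $q$ profiles. A worker still at $z$ sees only counters $z$ and $z+1$, so it is ready. A worker at $z+1$ is not ready, because every snapshot read in this phase still shows the last mover at $z$. The hypothesis then holds for the next phase, with $z+1$ in place of $z$.

Worker $i$ sees the move of $j$ exactly when $T_j<T_i-q$. Hence its shared-tag gain is
$$G=L\bigl(n-1-2\,|\{j:T_j<T_i-q\}|\bigr)\in[-\Lambda,\Lambda].$$
The event $T_j<T_i-q$ says that $j$ comes first and that $i$ is absent from the next $q$ rounds. It has probability $\rho^q/2$, so $\mathbb EG=\Lambda(1-\rho^q)=\theta$.

For a fixed worker, use the displayed formula to define independent copies $G_1,G_2,\dots$ of $G$, one per phase. By induction from (5), the first $T$ phases have no failure if, for every worker,
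$$\sum_{k\in\mathcal I}(G_k-\gamma-h)>-B\quad\text{for every interval }\mathcal I\subseteq\{1,\dots,T\}. \tag{6}$$

If $\gamma<\theta$, take $h=(\theta-\gamma)/2$, so that each summand has mean $h$. By Hoeffding's inequality, an interval of length $\ell$ violates (6) with probability at most
$$\exp\Bigl(-\frac{(B+\ell h)^2}{2\ell\Lambda^2}\Bigr)\le e^{-2Bh/\Lambda^2}.$$
There are at most $nT^2$ choices of worker and interval. So (6) holds for all workers with probability at least $1/2$ when $T=\lfloor(2n)^{-1/2}e^{Bh/\Lambda^2}\rfloor$.

If $\gamma=\theta$, take $T=\lfloor B^2/(32n\Lambda^2)\rfloor$ and $h=B/(2T)$. By Kolmogorov's inequality, one of a given worker's first $T$ partial sums of $G_k-\theta$ reaches $B/4$ in absolute value with probability at most $16T\Lambda^2/B^2\le1/(2n)$. If this happens for no worker, every sum in (6) exceeds $-B/2-Th=-B$.

In both cases $\mathbb EK\ge nT/2$. Choosing $B=H/n-O(1)$ completes the proof of this proposition and of Theorem 3.1. □

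These reports form a stationary direct comparison field. They also arise from scalar scores of error $\beta/2$ that raise the incumbent's cost and lower each candidate's cost. Such scores vary between evaluations when $\beta>0$.

The same game shows that the kind of randomness matters. Under *random reshuffling*, each block of $n$ rounds is an independent uniform permutation of the workers.

**Proposition 4.2 (Reshuffling saves little).** *Let $q\le n-1$ and $\delta<\beta+Lq\bigl(2-\frac{q+1}n\bigr)$. Under random reshuffling, there are games of spread at most $H$ and policies with monotone reads for which $\mathbb EK\ge e^{\Omega(H)}$.*

*Proof.* Use the blocks as phases and declare every activated worker ready. In round $t$, read the snapshot at time $t-q$ or at the start of the block, whichever is later. A worker in position $k\in\{0,\dots,n-1\}$ has $G=L(n-1-2\max\{k-q,0\})$. Its positions are independent and uniform, so $\mathbb EG=Lq(2-\frac{q+1}{n})>\gamma$. The Hoeffding argument applies with this mean in place of $\theta$. □

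## 5 ONE GAME FOR EVERY SPACED SCHEDULE

Could a more careful scheduler do better? It could keep activating one worker until that worker has been quiet for $q$ rounds. This removes staleness by making the work serial. To exclude it, call a schedule *spaced* if any $2q+1$ consecutive rounds activate distinct workers. Round robin is spaced when $n\ge2q+1$.

**Theorem 5.1 (No spaced schedule goes below $Lq$).** *Let $n\ge2q+1$ and $\beta=2\eta$. There are a game of influence at most $L$, an initial profile, stationary scalar scores of error $\eta$, and a selection rule depending only on the current read with the following property. For every $\delta<\beta+Lq$ and every spaced schedule, exhaustive scans with lag-$q$ reads produce a move in every round.*

The statement is pathwise, so it covers adaptive and randomized schedulers that know the game. In the construction, two concurrent writes raise the potential term of their pair to $L$. Each writer later collects half of it.

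*Proof.* Worker $i$ holds a counter $h_i\in\{0,1,2\}$. For each opponent $j$, it also holds a color $x_{ij}\in\{1,\dots,5\}$ and a mark $y_{ij}\in\{0,\dots,5\}$. Put
$$o_{ij}=\mathbf 1\bigl[x_{ij}\in\{x_{ji},y_{ji}\}\bigr],\qquad c_i=Lq\,h_i+\frac L2\sum_{j\ne i}(o_{ij}+o_{ji}).$$
Each pair shares a term with values in $[0,L]$. So the influence is at most $L$, and the sum of all private terms and all pair terms is an exact potential. Let $\hat c_i=c_i+\eta$ where $\sum_jo_{ij}>0$, and $\hat c_i=c_i-\eta$ elsewhere. Start with all colors $1$, all marks $0$ and all counters $2$.

The rule selects the following candidate whenever it qualifies. All values are taken from the read.

1. Lower $h_i$ by one if it is positive.
2. For each $j$, replace $x_{ij}$ by the least color outside $\{x_{ij},x_{ji},y_{ij},y_{ji}\}$.
3. For each $j$, set $y_{ij}=x_{ji}$ if $o_{ji}=1$, and set $y_{ij}=0$ otherwise.

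Against the read, this makes every $o_{ij}$ zero and preserves every $o_{ji}$. Its read gain is therefore
$$Lq\,\mathbf 1[h_i>0]+\frac L2\sum_{j\ne i}o_{ij}. \tag{7}$$
If the sum is positive, the report exceeds (7) by $2\eta$.

Suppose inductively that every round before $t$ wrote this candidate. Fix a pair $\{i,j\}$. Say that an activation of $i$ and one of $j$ *overlap* if they are at most $q$ rounds apart. By spacing, each activation overlaps at most one activation of the other worker. The activations of the pair thus split into consecutive groups, each a single activation or an overlapping couple. Different groups are more than $q$ rounds apart.

Every activation therefore reads the pair's four variables as the preceding groups left them. A single activation of $j$ preserves $o_{ij}$. In a couple, both workers read the same four values and choose the same color, which leaves $o_{ij}=o_{ji}=1$.

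Now let $i=i_t$. At its first activation, it reads $o_{ij}=1$ for every $j$. At a later activation, it reads $o_{ij}=1$ whenever its previous activation, in round $t^-$, overlapped one of $j$. By spacing there are exactly $q+\min\{q,t^-\}$ such opponents. Hence the sum in (7) is always positive.

At the first two activations of $i$, the counter contributes $Lq$ to (7). From the third on, $t^->2q$, so the sum is at least $2q$. In all cases the report is at least $Lq+2\eta>\delta$, which completes the induction. □

**Corollary 5.2 (The best spaced scheduler).** *For $n\ge2q+1$, let $\delta^*$ be the infimum of the margins at which some spaced scheduler gives almost-sure termination for all games and policies. Then*
$$\beta+Lq\le\delta^*\le\beta+Lq\,\frac{n-1}{n-2q}.$$

*Proof.* The lower bound is Theorem 5.1. For the upper bound, choose uniformly among the workers not activated in the last $2q$ rounds. A worker's activations are then more than $q$ rounds apart, so its reads are automatically monotone. Apply Proposition 3.3(a) with $\pi=q/(n-2q)$. □

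## 6 WORKERS WHO CHOOSE THE BEST REPORT

The workers in Sections 4 and 5 choose qualifying candidates that need not be the best ones. For $q\ll n$, the limit $Lq$ does not depend on that freedom. Call workers *greedy* if they scan exhaustively and write a candidate with the greatest report whenever that report exceeds $\delta$.

**Theorem 6.1 (A transition in the number of workers).** *For every $\varepsilon\in(0,1)$ there are $C,c>0$ such that the following holds under the uniform schedule, for all $q\ge1$, $n\ge Cq$, $L>0$ and $\beta=2\eta\ge0$.*

*(a) If $\delta\ge\beta+(1+\varepsilon)Lq$, then every game with $\Delta_\Phi\le Ln^2$ and every policy, with arbitrary reads, satisfy $\mathbb EK\le4n^2/(\varepsilon q)$.*

*(b) If $\delta\le\beta+(1-\varepsilon)Lq$, then there are a game with $\Delta_\Phi\le Ln^2$, an initial profile and stationary scalar scores of error $\eta$ for which greedy workers with lag-$q$ reads make at least $e^{cn}$ moves with probability at least $1-e^{-cn}$. This holds for every tie-breaking rule if $\eta>0$, and for a prescribed one if $\eta=0$.*

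In the game for (b), concurrent writes collide, and later workers lower their own costs by reviewing the collisions. Concurrent reviews collide in turn.

*Proof.* For (a), take $C\ge1/\varepsilon$. Then $\gamma-\theta'\ge\varepsilon Lq/2$ and $\Delta_\Phi+n\theta\le2Ln^2$, so Proposition 3.3(b) applies. We turn to (b), and choose $C$ large enough for the estimates below.

*The game.* Put $\kappa=\varepsilon/32$ and $M=\lfloor\kappa n/6\rfloor$, so that $M\ge3q$ for large $C$. For integers $k\ge0$, define
$$f(k)=\max\{1-k/M,0\}^2,\qquad d(k)=f(k)-f(k+1).$$
The function $d$ is nonincreasing and vanishes for $k\ge M$. It satisfies $0\le d(k)\le2/M$ and $d(k)-d(k+1)\le2/M^2$.

An action of worker $i$ is either an initial symbol $\top$ or a *note*. A note has three parts:

- a name $x_i\in\{1,\dots,n\}$;
- an entry $v_i(j)\in\{0,\dots,n\}$ for each opponent $j$;
- a graph $E_i$ on the opponents, of maximum degree at most $2q$.

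The symbol $\top$ has name $0$. The note of $i$ *cites* $j$ if $v_i(j)=x_j$. Two notes *collide* if neither cites the other. The note of $i$ *reviews* a collision $\{j,k\}$ if $\{j,k\}\in E_i$ and it cites both $j$ and $k$. Let $\mu_e$ be the number of reviewers of a collision $e$, and let $\mu_e^{-i}$ omit worker $i$ from this count.

Set $\Psi(s)=\sum_ef(\mu_e)$, summed over all collisions, and
$$c_i(s)=\Psi(s)-\Psi(\top,s_{-i})+q\,\mathbf 1[s_i=\top].$$
Then $\Psi+q\,|\{i:s_i=\top\}|$ is an exact potential of spread at most $\binom n2+qn\le n^2$. The cost of $\top$ is $q$, and the cost of a note is
$$c_i=\sum_{\text{collisions }e\ni i}f(\mu_e)\;-\sum_{e\text{ reviewed by }i}d(\mu_e^{-i}). \tag{8}$$

Suppose that one opponent $k$ changes its action. In the first sum, the term for $\{i,k\}$ changes by at most $1$. Any other term changes only if its edge lies in the old or new $E_k$. There are at most $4q$ such terms, and each changes by at most $2/M$. In the second sum, at most $2q$ edges contain $k$, and each of their terms changes by at most $2/M$. At most $qn$ other terms change, each by at most $2/M^2$. The influence is thus at most
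$$1+12q/M+2qn/M^2\le1+\varepsilon/2 .$$
The final game multiplies all costs by $L/(1+\varepsilon/2)$. We compute gains before this scaling.

*The responses.* Given the opponents' actions, call a note *complete* if it cites every opponent, no opponent cites it, and its graph consists of all collisions among the opponents. At most $n-1$ names are excluded by the second condition. So a complete note exists whenever the opponents' collision graph has maximum degree at most $2q$. By (8), a complete note minimizes $c_i$.

Let the score be the scaled cost minus $\eta$ on complete notes, and plus $\eta$ elsewhere. If $\eta=0$, break ties in favor of complete notes. Whenever a complete note exists, a greedy worker that moves then writes one.

Start with every worker at $\top$. By induction, every move writes a note that is complete for its read. Indeed, suppose two notes in a profile were written more than $q$ rounds apart. The later writer saw the earlier note and cites it, so they do not collide. The collision graph therefore always has degree at most $2q$, and complete notes continue to exist.

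*Typical schedules.* Call a round *rested* if its worker was not activated in the preceding $3M$ rounds. Given the past, a round fails to be rested with probability at most $3M/n\le\kappa/2$. By binomial domination and the Chernoff bound, $M$ given consecutive rounds contain more than $\kappa M$ unrested rounds with probability at most $e^{-\kappa M/6}$.

Put $T=\lfloor e^{\kappa M/12}\rfloor$. With probability at least $1-e^{-\kappa M/12}$, every window of $M$ rounds in $[0,T)$ has at most $\kappa M$ unrested rounds. Fix such a schedule. We prove by induction that *every rested round $t<T$ is a move that changes its worker's name*.

Let $i=i_t$. We will show that its incumbent is not complete, that every complete note has a different name, and that the unscaled read gain of a complete note is at least $(1-\varepsilon/2)q$. The report is then at least
$$2\eta+Lq\,\frac{1-\varepsilon/2}{1+\varepsilon/2}>\beta+(1-\varepsilon)Lq\ge\delta,$$
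as the induction requires. All three facts are immediate if the incumbent is $\top$. So assume that it is a note written in a round $t_0<t-3M$.

*The incumbent has nonnegative cost.* The $2M$ rounds just before round $t-q$ all come after $t_0+2q$. At least $M$ of them are rested. They belong to distinct opponents and are moves by induction. Hence $s^{t-q}$ contains at least $M$ notes written after $t_0+2q$, which we call *late*. Every late note cites the incumbent. So the incumbent is not complete, and a complete note must have a different name.

Suppose the incumbent reviews a collision $\{j,k\}$ in the read. A note written after $t_0+q$ saw the incumbent and took a name that the incumbent does not cite. So the notes of $j$ and $k$ were written by round $t_0+q$. Every late note saw both of them and reviews their collision. Thus $\mu^{-i}_{\{j,k\}}\ge M$, and the second sum in (8) vanishes.

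*A complete note has cost at most $-(1-\varepsilon/2)q$.* Call a round in $[t-M,t)$ *clean* if it is rested and its worker is not activated again before $t$. A round whose worker is activated again maps injectively to that worker's next activation, which is unrested. So at most $2\kappa M$ rounds of the window are not clean.

For $0\le k\le M-2q-1$, put $u=t-2q-1-k$ and take any $u'$ with $u<u'\le u+q$. Suppose both rounds are clean. Their notes then belong to two opponents of $i$ and appear in $s^{t-q}$. Each of the two writers read the other's previous name, and both names changed. Hence the two notes collide.

Let $j=i_u$, and consider any other note in $s^{t-q}$. If it was written before round $u-q$, then $j$ saw it and avoided the name it cites. If it was written in rounds $u-q,\dots,u+q$, it records the previous name of $j$. So every reviewer of the collision was written strictly between rounds $u+q$ and $t-q$. There are $k$ such rounds, and the collision contributes at least $d(k)$ to the second sum in (8).

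Each round that is not clean removes at most $2q$ of the pairs $(u,u')$. That sum is therefore at least
$$q\sum_{k=0}^{M-2q-1}d(k)-2\kappa M\cdot2q\cdot\frac2M=q\Bigl(1-\frac{4q^2}{M^2}-8\kappa\Bigr)\ge\Bigl(1-\frac\varepsilon2\Bigr)q .$$
A complete note has no collisions of its own, so this completes the induction.

At least $(1-\kappa)(T-M)$ rounds before $T$ are rested, and all of them are moves. Since $M=\lfloor\kappa n/6\rfloor$, part (b) follows for suitable $c$ and $C$ depending only on $\varepsilon$. □

## 7 SCOPE AND LIMITATIONS

The exact formula in Theorem 3.1 assumes monotone reads. Its lower bound lets workers pass and choose candidates that are not best responses. For $\beta>0$, its reports do not come from one stationary scalar score. With arbitrary reads, exhaustive scans or greedy selection, Theorem 6.1 identifies the delay term only to leading order as $q/n\to0$. We do not determine its exact finite-$n$ value in those models.

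The games in Sections 5 and 6 have exponentially many actions, although the upper bounds do not depend on the number of actions. Theorem 5.1 does not cover schedules that repeat workers more often than spacing allows. All results count moves in one fixed exact-potential game, and none is a measurement of language-model agents.

## 8 CONCLUSION

Under uniform activation, monotone reads and unrestricted selection, the critical margin is $\beta+L(n-1)(1-(1-1/n)^q)$. The worst-case expected move count is linear in the spread above it, quadratic at it, and exponential between $\beta$ and it. When workers far outnumber the read age, this replaces the adversarial delay term $2Lq$ by about $Lq$. No spaced scheduler goes below $Lq$, and under uniform activation greedy selection does not lower it to leading order.
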